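# Input to State Gain of PD Controlled Revolute Robots: Linear for Two Joints, Quadratic on Open Sets for Three or More

Claude

*Autonomous unpublished manuscript*

**Abstract.** PD controlled robots with revolute joints are input to state stable (ISS) with respect to torque disturbances. This paper asks how fast the error can grow with the disturbance amplitude $\delta$. We consider fully actuated open chains without joint limits or contacts, under arbitrary positive definite gains. The usual Lyapunov argument gives an ISS gain of order $\delta+\delta^2$. We show that the quadratic term can be removed for every robot with two joints. In contrast, for every $n\ge3$ there are open sets of $n$-joint robots for which no choice of PD gains removes it. These sets contain planar arms, and every revolute robot that carries a sufficiently light three-axis wrist of a standard symmetric form. For that wrist on a fixed base and large $\delta$, we also construct a disturbance that produces an error of order $\delta^2$ starting from rest.

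## I. Introduction

Walking robots and manipulators are often designed with model based control laws and then operated with PD loops at the joints. Kolathaya, Reher and Ames [1] studied this practice for the humanoid DURUS by means of input to state stability. They bound the tracking error by a constant times the deviation of the applied torque from a feedback linearizing torque [1, Lemma 1]. That deviation depends on the state. Their appendix treats the PD loop directly, and leaves the dependence on the disturbance uncharacterized. This suggests a question: *is the error of the PD loop itself ultimately bounded by a constant times the disturbance, as it is under feedback linearization?*

ISS was introduced by Sontag (see [2]) and was studied for PD controlled robots by Angeli [3]. Angeli, Sontag and Wang [4] showed that a PD controlled arm with a prismatic joint can fail to be ISS. Their mechanism is centrifugal, and it uses the unbounded inertia of the extending link. For bounded inertia, strict Lyapunov functions [5], [6] give ultimate bounds, and ISS is known even with a filtered derivative [7]. Local bounds for walking were obtained in [8]. A recent negative result [9] concerns global regulation by PID control. To our knowledge, the growth rate of the best ISS gain of a PD controlled revolute robot has not been determined.

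The contribution of this paper is to determine that rate for all two-joint robots, and for open sets of robots with any larger number of joints. It is linear in the first case and quadratic in the second. A torque of size $\delta$ sustains speeds of size $\delta$, and hence centrifugal torques of size $\delta^2$. These can hold a joint against a PD spring wound through an angle of size $\delta^2$. The spinning joints have springs too, so they must keep reversing. With two joints, each reversal releases the held joint. With three, two joints can take turns holding it.

These are large signal results, in which joints make many revolutions. They concern the fully actuated continuous dynamics, and they do not bear on the local stability of the gait in [1].

Section II defines the gains, and Section III gives the model, the general upper bound and two examples. Section IV treats two joints. Section V drives a wrist from rest. Section VI contains the main theorem on open sets of robots, and Section VII concludes. The Appendix verifies the hypothesis of the main theorem for planar arms.

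## II. Preliminaries on Input to State Gains

Consider a system with state $x$ and measurable input $d$. It is ISS with gain $\iota\in\mathcal K_\infty$ if, for some $\beta\in\mathcal{KL}$, all solutions satisfy
$$|x(t)|\le\beta(|x(0)|,t)+\iota(\|d\|_\infty),\qquad t\ge0.\tag{1}$$

**Definition 1.** *The system has* linear gain *if (1) holds with $\iota(\delta)=C\delta$. It has* quadratic gain *if (1) holds with $\iota(\delta)=C(\delta+\delta^2)$, and there is $c>0$ such that every $\iota$ for which (1) holds satisfies $\iota(\delta)\ge c\delta^2$ for all large $\delta$.*

**Lyapunov functions.** We use the following standard fact [10, Theorem 4.19]. Suppose that $c_1|x|^2\le V\le c_2|x|^2$, and that $\dot V\le-\chi_1(|x|)$ whenever $|x|\ge\chi_2(\|d\|_\infty)$, with $\chi_1,\chi_2\in\mathcal K_\infty$. Then (1) holds with $\iota=\sqrt{c_2/c_1}\,\chi_2$.

**Constants.** The letters $c,C$ denote positive constants that may change from line to line. They never depend on the disturbance or on the solution.

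## III. Gain of PD Controlled Robotic Systems

### A. Dynamics

A *robot* is a fully actuated open chain of rigid links on a fixed base, with $n$ revolute joints. The joint angles $q\in\mathbb R^n$ are not reduced modulo $2\pi$. The inertia matrix $D(q)$ is smooth, positive definite and $2\pi$-periodic in each angle. We write $|\dot q|_D^2=\dot q^TD\dot q$, and denote the inertial, Coriolis and centrifugal torques together by
$$\mathcal E[q]=\frac{d}{dt}(D\dot q)-\frac12\,\partial_q|\dot q|_D^2 .$$

**Cyclic coordinates.** Suppose that $q=(y,\theta)$ and that $D$ depends only on the scalar $\theta$. Put
$$A=D_{yy},\quad B=A^{-1}D_{y\theta},\quad m=D_{\theta\theta}-B^TAB,$$
$$p=A(\dot y+B\dot\theta),\qquad W(\theta,p)=\tfrac12p^TA^{-1}p .$$
Then $|\dot q|_D^2=2W+m\dot\theta^2$. The equation $\mathcal E[q]=\tau$ takes Routh's form
$$\dot p=\tau_y,\qquad \sqrt m\,\frac d{dt}\big(\sqrt m\,\dot\theta\big)+\partial_\theta W=\tau_\theta-B^T\tau_y.\tag{2}$$
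This applies to every two-joint robot, since $D$ does not depend on the base angle.

**Example 1 (wrist).** An axially symmetric body in a balanced three-axis gimbal has
$$|\dot q|_D^2=(a+b\sin^2\theta)\dot y_1^2+m\dot\theta^2+J(\dot y_2+\dot y_1\cos\theta)^2,$$
where $\theta$ is the middle angle. We assume that the constants $a,b,m,J$ are positive. In particular, $b>0$ holds when the inner ring is light compared with the body. Here $B=0$ and
$$W=\frac{(p_1-p_2\cos\theta)^2}{2(a+b\sin^2\theta)}+\frac{p_2^2}{2J}.\tag{3}$$

**Example 2 (planar three-link arm).** Let $\theta=q_2$, $\xi=(q_1,\theta)$ and $\psi=q_1+q_2+q_3$. Then
$$|\dot q|_D^2=|\dot\xi|_N^2+J\dot\psi^2+2\alpha\dot\psi\,\mathbf n(\psi)^TP(\xi)\dot\xi .\tag{4}$$
Here $\mathbf n=(-\sin\psi,\cos\psi)^T$, and $P$ is the Jacobian of the position of the third joint. The constants $\alpha$ and $J$ are the first and second moments of the last link about that joint. The matrix $N(\theta)$ is the inertia of the first two links, with the mass of the third placed at their tip:
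$$|\dot\xi|_N^2=a_1\dot q_1^2+2a_{12}\cos\theta\,\dot q_1(\dot q_1+\dot\theta)+a_2(\dot q_1+\dot\theta)^2 .$$
With link lengths $l_1,l_2>0$, we assume
$$a_{12}>0,\qquad a_{12}(a_2l_1^2+a_1l_2^2)\ne2l_1l_2a_1a_2.\tag{5}$$
The arm is *nearly balanced* if $\alpha\ne0$ is sufficiently small, the other parameters being fixed.

### B. PD control

Let $K_p,K_d$ be any symmetric positive definite matrices. We study
$$\mathcal E[q]=\tau:=-K_pq-K_d\dot q+d,\qquad x=(q,\dot q),\quad \|d\|_\infty\le\delta.\tag{6}$$

**Remark 1.** Equation (6) describes regulation with gravity compensated. Uncompensated gravity $G$, and a reference $q_d(t)$ with bounded position and velocity as in the appendix of [1], only add the bounded term $K_pq_d+K_d\dot q_d-G$ to $d$. They do not change any of the growth rates below as $\delta\to\infty$.

The next bound is the standard one. Its proof uses a normalized cross term, as in [1], [5], [6].

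**Lemma 1.** *The system (6) is ISS with gain $C(\delta+\delta^2)$.*

*Proof.* Put $v=|\dot q|_D$, $\langle q\rangle=\sqrt{1+|q|^2}$, and
$$E=\tfrac12v^2+\tfrac12q^TK_pq,\qquad X=q^TD\dot q/\langle q\rangle .$$
Since $D$ and its derivatives are bounded,
$$\dot E\le-cv^2+C\delta v,\tag{7}$$
$$\dot X\le Cv^2+(Cv+\delta)\frac{|q|}{\langle q\rangle}-c\frac{|q|^2}{\langle q\rangle}.\tag{8}$$
For small $\kappa>0$, the function $V=E+\kappa X$ is comparable to $|x|^2$. Young's inequality gives $\dot V\le-c|x|^2/\langle x\rangle+C\delta^2$. The last term is at most half the size of the first when $|x|\ge C'(\delta+\delta^2)$. ∎

## IV. Robots with Two Joints

**Theorem 1.** *For every two-joint robot and all $K_p,K_d$, the system (6) has linear gain.*

The disturbance supplies work at a rate of at most $C\delta v$. We therefore bound the distance that the robot can travel at high energy, beginning with intervals on which it moves slowly.

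**Lemma 2.** *There are $\varepsilon,C>0$ with the following property. If $\delta\le\varepsilon R$, and if $R/2\le\sqrt E\le R$ and $v\le\varepsilon R$ on a bounded interval $I$, then $\int_Iv\,dt\le CR$.*

*Proof.* We may assume $|I|>2$. Let $I'$ be the open interval obtained by removing one unit of time at each end. The constants in this proof are independent of the small number $\varepsilon$.

**Direction of the torque.** On a unit subinterval, $K_pq$ varies by $O(\varepsilon R)$, and $\tau=-K_pq+O(\varepsilon R)$. Since $\dot p=\tau_y$ and $|p|\le C\varepsilon R$, both $(K_pq)_y$ and $\tau_y$ are $O(\varepsilon R)$ on $I$. The energy bound gives $|K_pq|\ge cR$. Hence
$$g:=(\tau_\theta-B\tau_y)/\sqrt m$$
has constant sign on $I$, and $|g|\ge c_1R$.

**The second joint is held by the first.** Put
$$\nu=\sqrt m\,\dot\theta,\qquad \varphi=\frac1{2A}-\max_\theta\frac1{2A}\le0,\qquad h=\tfrac12\nu^2+p^2\varphi .$$
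By (2),
$$\dot\nu=g-p^2\varphi'/\sqrt m,\qquad \dot h=g\nu+2p\tau_y\varphi.\tag{9}$$
We claim that $h\le p^2$ on $I'$. Suppose that $h>p^2$ at some time in $I'$. Then $\nu\ne0$ there. Follow the solution forward if $g\nu>0$, and backward otherwise.

As long as $h>p^2$, we have $|\nu|\ge\sqrt{2h}$, so $\nu$ keeps its sign. By (9), $h$ then grows in the chosen direction at a rate of at least
$$c_1R\sqrt{2h}-C\varepsilon R\sqrt h\ge c_1R\sqrt h .$$
Thus $\sqrt h$ grows at a rate of at least $c_1R/2$, which exceeds $|\dot p|$. The inequality $h>p^2$ therefore persists. After one unit of time, $v\ge\sqrt h\ge c_1R/2>\varepsilon R$, a contradiction. This proves the claim, and so
$$|\nu|\le C|p|\quad\text{on }I'.\tag{10}$$

**The momentum cannot reverse.** If $p(t_*)=0$ with $t_*\in I'$, then $\nu(t_*)=0$. Near $t_*$, (9) gives $|\nu|\ge\frac12c_1R|t-t_*|$, whereas $|p|\le C\varepsilon R|t-t_*|$. This contradicts (10). So $p$ has one sign on $I'$, and
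$$\int_{I'}v\le C\Big|\int_{I'}\frac pA\Big|=C\Big|\int_{I'}\big(\dot y+B(\theta)\dot\theta\big)\Big|\le CR .$$
The last integral depends only on the end configurations, which have size $O(R)$. The two removed intervals contribute at most $2\varepsilon R$. ∎

*Proof of Theorem 1.* Fix $\varepsilon$ as in Lemma 2. Let $R\ge R_0(1+\delta)$ with $R_0$ large, and suppose that $R/2\le\sqrt E\le R$ on $[t_0,t_1]$. The integrals below are over this interval.

Consider the components of $\{v<\varepsilon R\}$ on which $v$ takes a value below $\varepsilon R/2$. Such a component is either the whole interval, or has an end at which $v=\varepsilon R$. Since $|\dot v|\le C|\tau|\le CR$, a component of the second kind contributes at least $cR^2$ to $\int v^2$. There are therefore at most $1+CR^{-2}\int v^2$ of these components. Lemma 2 applies to each, and outside them $v\le Cv^2/R$. Using (7),
$$\int v\le CR+\frac CR\int v^2,\qquad \int v^2\le CR^2+C\delta\int v .$$
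For large $R_0$ it follows that
$$\int v\le CR,\qquad\int v^2\le CR^2,\qquad E(t_1)-E(t_0)\le CR^2/R_0.\tag{11}$$
Also $|q|^2/\langle q\rangle\ge|q|-1\ge cR-Cv-1$. Thus (8) gives $\dot X\le Cv^2-cR$. Since $|X|\le CR$, (11) yields $t_1-t_0\le CR$.

Write $r=\sqrt E$. If $r(t_0)\ge R_0(1+\delta)$, apply these estimates with $R=\frac43r(t_0)$. For large $R_0$, the solution reaches the level $\frac23r(t_0)$ within time $Cr(t_0)$, without first reaching $\frac43r(t_0)$. By iteration,
$$r(t)\le\tfrac43\max\{r(0),R_0(1+\delta)\}\quad\text{for all }t\ge0,$$
and $r(t)\le\frac43R_0(1+\delta)$ for $t\ge Cr(0)$. For $\delta\ge1$ this gives
$$r(t)\le\tfrac43\,r(0)\,e^{1-t/(Cr(0))}+\tfrac83R_0\delta,$$
where the first term is zero if $r(0)=0$. That term is of class $\mathcal{KL}$. For $\delta\le1$, the bound of Lemma 1 is already linear. Adding the two $\mathcal{KL}$ functions completes the proof. ∎

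## V. A Wrist Driven from Rest

**Theorem 2.** *For the wrist of Example 1 and any $K_p,K_d$, there are $c,C>0$ with the following property. For each large $\delta$, some input with $\|d\|_\infty\le\delta$ takes the solution of (6) from $x=0$ to $|\theta|\ge c\delta^2$ within time $C\delta^2$. In particular, the gain is quadratic.*

We rotate the momentum $p$ and keep $\theta$ on a crest of the centrifugal potential. Whenever the next crest has the same height, $\theta$ moves across to it. Each such move winds the spring by a further half turn.

*Proof.* Let $\lambda$ be large. We construct a motion from rest, define $d$ by (6), and show that $d=O(\lambda)$. It is convenient to start at $t=-\pi/2$.

Let $e_\theta$ be the unit vector of the coordinate $\theta$. Choose $\bar q$ with $\theta$-component $1$ such that $K_p\bar q=\kappa e_\theta$, where $\kappa>0$. The motion will satisfy $q=2t\bar q+O(\lambda)$. Fix a smooth function $F\ge0$ that vanishes for $t\le0$ and equals $2\kappa t$ for $t\ge1$. Put
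$$f=F/\lambda^2,\qquad e(t)=(\cos t,\sin t),\qquad U(\theta,t)=W(\theta,e(t))+f(t)\theta .$$
We work on the time interval where $f\le f_0$, for a small constant $f_0$. Its length is comparable to $\lambda^2$.

**Crests.** From (3),
$$\partial_\theta^2W(0,p)=\frac{(p_1-p_2)p_2}{a}-\frac{b(p_1-p_2)^2}{a^2}.$$
This is negative if $p\ne0$ and $p_1p_2\le0$. At $\theta=\pi$ the same formula holds with $-p_2$ in place of $p_2$. Hence $k\pi$ is a nondegenerate maximum of $W(\cdot,e(t))$ for $(k-1)\pi/2\le t\le k\pi/2$.

At $t=k\pi/2$, the maxima $k\pi$ and $(k+1)\pi$ have equal height, and $W$ is strictly lower between them. Their difference in height is $\pm\sin(2t)/a$, which has a simple zero at that time.

Now apply the implicit function theorem, with $f_0$ small and $\lambda$ large. We obtain nondegenerate local maxima $\theta_k(t)$ of $U$ near $k\pi$. Each is defined on a fixed neighborhood of $[(k-1)\pi/2,k\pi/2]$ and has two bounded derivatives. We also obtain times $t_k$ near $k\pi/2$ at which $\theta_k$ and $\theta_{k+1}$ have equal height, with $U$ strictly lower between them. By periodicity of $W$, all bounds are uniform in $k$.

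**Transfers.** The equation $mH''+\partial_\theta U(H,t_k)=0$ has a heteroclinic solution between these two maxima. Put $\Delta_k=\theta_{k+1}-\theta_k$, and write this solution as
$$H(s)=\theta_k(t_k)+\chi_k(s)\Delta_k(t_k),\qquad\chi_k(0)=\tfrac12 .$$
By nondegeneracy, $\chi_k(1-\chi_k)$, $\chi_k'$ and $\chi_k''$ are $O(e^{-c|s|})$. On a small fixed window around $t_k$, set
$$\theta(t)=\theta_k(t)+\chi_k(\lambda(t-t_k))\,\Delta_k(t).$$
Then $m\ddot\theta+\lambda^2\partial_\theta U=\lambda^2\Phi(\lambda(t-t_k),t)+O(\lambda)$, where
$$\Phi(s,t)=m\chi_k''(s)\Delta_k(t)+\partial_\theta U\big(\theta_k(t)+\chi_k(s)\Delta_k(t),t\big).$$
We have $\Phi(s,t_k)=0$. The second term of $\Phi$ vanishes identically in $t$ when $\chi_k$ is replaced by $0$ or $1$. Hence $|\partial_t\Phi|\le Ce^{-c|s|}$, and
$$|\Phi(\lambda(t-t_k),t)|\le C|t-t_k|e^{-c\lambda|t-t_k|}\le C/\lambda .$$
Between the windows at $t_{k-1}$ and $t_k$, set $\theta=\theta_k$. Before the first window, set $\theta=0$. Join the pieces by cutting off the tails of $\chi_k$, a change that is exponentially small in $C^2$. We then have
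$$m\ddot\theta+\lambda^2\partial_\theta U=O(\lambda),\qquad\dot\theta=O(\lambda),\qquad\theta=2t+O(1).\tag{12}$$

**The other two joints.** Let $p^0=\lambda e(t)$, multiplied on $[-\pi/2,-\pi/4]$ by a fixed smooth ramp from $0$ to $1$. During the ramp $\theta=0$, which is a critical point of $W$ for every $p$. Let $y^0$ start at zero and solve $\dot y^0=A(\theta)^{-1}p^0$.

Since $W$ is even in $p$ and $f(t+\pi)-f(t)=O(\lambda^{-2})$,
$$t_{k+2}=t_k+\pi+O(\lambda^{-2}),\qquad\theta_{k+2}(t+\pi)=\theta_k(t)+2\pi+O(\lambda^{-2}).$$
Each transfer differs from a jump by $O(1/\lambda)$ in $L^1$. So $\theta(t+\pi)-\theta(t)-2\pi$ is $O(1/\lambda)$ in $L^1$ on intervals of length $\pi$. Because $e(t+\pi)=-e(t)$, the increment of $y^0$ over each interval $[2\pi l,2\pi(l+1)]$, $l\ge0$, is $O(1)$.

We can therefore choose $\zeta$, vanishing for $t\le0$ and with $\dot\zeta,\ddot\zeta=O(1)$, so that $y=y^0+\zeta$ increases by exactly $4\pi\bar q_y$ over each such interval. Then
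$$q=2t\bar q+O(\lambda),\qquad K_pq=\lambda^2fe_\theta+O(\lambda),\qquad\dot q=O(\lambda).$$
The momentum $p=p^0+A\dot\zeta$ satisfies $\dot p=O(\lambda)$. Replacing $p^0$ by $p$ changes $\partial_\theta W$ by $O(\lambda)$. By (2) and (12), $\mathcal E[q]=-\lambda^2fe_\theta+O(\lambda)$. Hence
$$|d|=|\mathcal E[q]+K_d\dot q+K_pq|\le C\lambda .$$
At the end of the interval, $\theta\ge c\lambda^2$. Take $\lambda=\delta/C$. ∎

## VI. Quadratic Gain on Open Sets of Robots

The preceding construction needs two cyclic coordinates, and a small asymmetry of the wrist destroys one of them. This section replaces it by a variational argument. The tools come from the theory of minimal geodesics [11], [12]. The idea of minimizing an action with a varying closed one-form, under a constraint that is then shown to be inactive, is due to Mather [13].

Let $D^0(w)$ be the inertia matrix of a three-joint robot, with $w=(y,\theta)\in\mathbb R^2\times\mathbb R$. No coordinate is assumed cyclic. Consider a slab
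$$S=\{w:\theta_*\le\theta\le\theta_*+2\pi\}.$$
A *minimal line* is a nonconstant curve $w:\mathbb R\to S$ that minimizes $\int|w'|_{D^0}^2$ on every compact interval, among $H^1$ curves in $S$ with the same endpoints. Such a curve has constant speed and minimizes length in $S$.

**Definition 2.** *The slab $S$ is a* trap *if no minimal line meets $\partial S$.*

### A. Main theorem

**Theorem 3.** *Suppose that $D^0$ has a trap. This holds for the wrist of Example 1, and for the nearly balanced planar arms of Example 2 that satisfy (5). Let $D^1$ be either $D^0$, or the inertia matrix obtained by mounting this three-joint robot on a link of any given robot, with its masses and inertias scaled by a sufficiently small factor.*

*Then $D^1$ has a neighborhood in the uniform norm in which every robot has quadratic gain, for all $K_p,K_d$. More precisely, for each such robot and gains there is $c>0$ such that, for every large $\delta$, some periodic input with $\|d\|_\infty\le\delta$ admits a periodic solution of (6) with $|q(t)|\ge c\delta^2$ for all $t$.*

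Mounting a planar arm on another planar arm gives a nonempty open set of planar $n$-link arms with quadratic gain, for each $n\ge3$.

We need two lemmas. The first identifies traps.

**Lemma 3.** *(a) Let $m>0$ and $U$ be continuous on $[\theta_*,\theta_*+2\pi]$. Let $\theta(s)$, $s\in\mathbb R$, minimize $\int(\frac12m\theta'^2-U)$ on every compact interval, among curves in this range with the same endpoints. Then $\int_{\mathbb R}\theta'^2<\infty$. If $U<\max U$ at both ends of the range, then $\theta$ meets neither end.*

*(b) If $D^0$ depends only on $\theta$, then a minimal line has constant momentum $p\ne0$, and its component $\theta$ is a minimizer as in (a) with $U=W(\cdot,p)$.*

*Proof.* (a) Normalize $\max U=0$. Compare with a curve that moves to a maximum of $U$ in unit time, waits there, and leaves in unit time. This shows that the total action is finite. Hence $\int\theta'^2<\infty$, and $\theta$ converges to maxima $\theta^\pm$ of $U$ along some sequences of times tending to $\pm\infty$.

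Let $\varrho(u_1,u_2)=|\int_{u_1}^{u_2}\sqrt{-2mU}\,d\theta|$. This is a lower bound for the action of any curve from $u_1$ to $u_2$. Between $\theta^-$ and $\theta^+$ the bound is approached on long intervals: move with $\frac12m\theta'^2=\epsilon-U$ for small $\epsilon>0$, and then wait. Minimality therefore gives, for each $s$,
$$\varrho(\theta^-,\theta(s))+\varrho(\theta(s),\theta^+)\le\varrho(\theta^-,\theta^+).$$
This fails if $\theta(s)$ is an end of the range at which $U<0$.

(b) Variations of $y$ are unconstrained, so $p$ is constant. With this value of $p$, every curve satisfies
$$\tfrac12|w'|_{D^0}^2-p^T(y'+B\theta')=\tfrac12|y'+B\theta'-A^{-1}p|_A^2+\tfrac12m\theta'^2-W(\theta,p).\tag{13}$$
The subtracted term is a total derivative, and the square vanishes on the minimal line.

Change $\theta$ on a compact interval, and choose $y$ so that the square remains zero. The resulting offset in $y$ can be removed over a further time $T$ at cost $O(1/T)$. Letting $T\to\infty$ shows that $\theta$ is a minimizer. If $p=0$, the constant squared speed equals $m\theta'^2$, which is integrable by (a). The line would then be constant. ∎

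For the second lemma, let $q=(z,w)$, where $z$ may be absent. Fix a smooth periodic positive definite matrix $M(z)$ and a constant $\Lambda$. For small $\eta>0$, consider inertia matrices that satisfy
$$\Big|\,|q'|_D^2-\eta^{-1}|z'|_M^2-|w'|_{D^0}^2\Big|\le\Lambda\big(|z'|^2+|z'||w'|+\eta|w'|^2\big).\tag{14}$$
Let $\omega(t)=(\cos|t|,\sin|t|)$ for $|t|\le2\pi$, extended with period $4\pi$. For $\lambda\ge1/\eta$, define
$$L=\tfrac12|q'|_D^2-\omega(s/\lambda)^Ty'-\eta\theta,\qquad L^0=\tfrac12|w'|_{D^0}^2-\omega(s/\lambda)^Ty'.$$
All curves below have $w\in S$. By *translation* we mean a translation of $(z,y)$ by an element of $2\pi\mathbb Z^{n-1}$. Translations preserve the action.

By the direct method, $\int L\,ds$ has a minimizer $Q=(z,w)$ among curves in $\mathbb R^n$ of period $4\pi\lambda$.

**Lemma 4.** *For small $\eta$, on every interval $I$ with $|I|\le1/\eta$, the minimizer satisfies*
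$$\int_I|z'|^2\le C\eta,\qquad\int_IL^0\le C-c|I|,\qquad\int_I|w'|^2\le C(1+|I|).\tag{15}$$
*The constants depend only on $D^0,S,M,\Lambda$.*

*Proof.* By (14) and Young's inequality,
$$\frac c\eta|z'|^2-C\eta(1+|w'|^2)\le L-L^0\le\frac C\eta|z'|^2+C\eta(1+|w'|^2).\tag{16}$$
In particular, both $L$ and $L^0$ are at least $c|w'|^2-C$. Let $\mu(I)$ be the minimum of $\int_IL$ with free endpoints.

**Prescribing endpoints.** We claim that, if $|I|\ge2/\eta$, any point can be joined to a translate of any other point with action at most $\mu(I)+C$.

Take a free minimizer. On each end subinterval of length $1/\eta$, comparison with a constant curve gives $\int|w'|^2\le C/\eta$. On the first and last unit intervals, replace $w$ by affine paths of bounded length that reach translates of the prescribed values. This raises $\int L^0$ by at most $C$. On the end subintervals of length $1/\eta$, do the same for $z$. By (16), the action increases by at most $C$ in total. A final translation fixes the initial point.

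**Closing the curve.** Divide the period into
$$I_1=[0,\pi\lambda],\quad I_2=[\pi\lambda,2\pi\lambda],\quad I_3=[-2\pi\lambda,-\pi\lambda],\quad I_4=[-\pi\lambda,0].$$
The reflection $s\mapsto-\pi\lambda-s$ maps $I_1$ to $I_3$, and $s\mapsto\pi\lambda-s$ maps $I_2$ to $I_4$. Both change the signs of $\omega$ and of the velocity, so both preserve the action.

On each of $I_1$ and $I_2$, join a fixed point to one of its translates as above. Use the reflected curves on $I_3$ and $I_4$. The four displacements cancel, so translates of the four pieces form a closed curve. Therefore the action of $Q$ is at most $\sum_i\mu(I_i)+C$. It follows that
$$\int_{I_i}L(Q)\le\mu(I_i)+C\quad\text{for each }i.$$

Now let $I\subset I_i$ have length $2/\eta$. Replace $Q$ on $I$ by a curve given by the claim, and translate the remainder of $Q|_{I_i}$ to match. The new action on $I_i$ is at least $\mu(I_i)$. Thus
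$$\int_IL(Q)\le\mu(I)+C.\tag{17}$$

**Local estimates.** A constant curve gives $\mu(I)\le C$, so $\int_I|w'|^2\le C/\eta$. Let $\tilde w$ be any curve with $\int_I|\tilde w'|^2\le C/\eta$, and pair it with a constant $z$. From (16) and (17),
$$\frac c\eta\int_I|z'|^2+\int_IL^0(w)\le\int_IL^0(\tilde w)+C .$$
Taking $\tilde w=w$ proves the first estimate on $I$.

Next let $I'\subset I$ with $|I'|\ge1$. Let $\tilde w$ agree with $w$ outside $I'$, up to translation. On $I'$, hold $\theta$ fixed and take $y'=\sigma\omega$, except during the last unit of time, which is used to rejoin $w$. For a small fixed $\sigma>0$, we have $L^0\le C\sigma^2-\sigma\le-\sigma/2$ during the first part. Hence
$$\int_{I'}L^0(w)\le C-c|I'|.$$
Shorter intervals are covered because $L^0\ge-C$. An interval that crosses an endpoint of some $I_i$ is split in two. The third estimate in (15) follows from the second. ∎

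### B. Proof of main theorem

*Proof of Theorem 3.* For the wrist take $\theta_*=\pi/2$. For $p\ne0$, the first term of (3) on $\partial S$ is
$$\frac{p_1^2}{2(a+b)}<\frac{(|p_1|+|p_2|)^2}{2a}.$$
The right side is the value of that term at $\pi$ or at $2\pi$. By Lemma 3, $S$ is a trap. The planar arm is treated in the Appendix.

**Reduction to (14).** Let $M(z)$ be the inertia of the supporting robot and $\eta$ the scaling factor. The combined inertia form is $|z'|_M^2$, plus $\eta$ times a fixed quadratic form that equals $|w'|_{D^0}^2$ when $z'=0$. After division by $\eta$ it satisfies (14), with $\Lambda$ independent of $\eta$. Dividing (6) by $\eta$ only rescales the gains and the input. If $D^1=D^0$, then (14) holds for every $\eta$, with $z$ absent.

After increasing $\Lambda$ by one, (14) holds for each fixed $\eta$ on a uniform neighborhood of the matrix in question. It thus suffices to treat all $D$ that satisfy (14) with $\eta$ small.

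**The minimizer avoids the boundary.** We claim that, for small $\eta$, the curve $Q$ does not meet $\partial S$, whatever $D$ and $\lambda\ge1/\eta$ may be.

Otherwise there are $\eta_j\to0$ and minimizers $(z_j,w_j)$ that meet $\partial S$. Shift time so that the contact occurs at $s=0$, and translate so that $w_j(0)$ is bounded. By (15), a subsequence of $w_j$ converges locally uniformly, and weakly in $H^1_{\rm loc}$, to a curve $w$ with $w(0)\in\partial S$. We may assume that the shifted functions $\omega$ converge locally uniformly to a constant $\omega_\infty$. The second estimate in (15) gives
$$\omega_\infty^T\big(y(T)-y(0)\big)\ge cT-C,$$
so $w$ is not constant.

Let $\tilde w$ be a curve in $S$ with the same endpoints as $w$ on $[-T,T]$. Add an affine function to match the endpoints of $w_j$, and clip $\theta$ to the slab. The resulting curves $\tilde w_j$ converge to $\tilde w$ in $H^1$.

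On $[-T,T]$, the action of $(z_j,w_j)$ is at most that of $(z_j,\tilde w_j)$. The terms $|z_j'|_M^2/(2\eta_j)$ cancel. The errors in (14) tend to zero in integral, by (15), and so do the terms $\eta_j\theta$. The terms containing $\omega$ have the same limit on both sides. Weak lower semicontinuity now gives
$$\int_{-T}^T|w'|_{D^0}^2\le\int_{-T}^T|\tilde w'|_{D^0}^2 .$$
So $w$ is a minimal line that meets $\partial S$, contrary to Definition 2.

**The periodic solution.** Fix such an $\eta$ and $D$. Since the constraint is inactive, $Q$ satisfies the Euler–Lagrange equation
$$\mathcal E[Q]=\lambda^{-1}\dot\omega(s/\lambda)-\eta e_\theta$$
almost everywhere, with $\dot\omega$ placed in the $y$-components. In particular, $|Q'|_D$ has a bounded derivative. Together with (15), this gives $|Q'|\le C$, uniformly in $\lambda$. After a translation, $|Q|\le C\lambda$.

Choose $q_0\in2\pi\mathbb Z^n$ with $K_pq_0=\lambda^2\eta e_\theta+O(1)$, and set $q(t)=q_0+Q(\lambda t)$. Since $D$ is periodic,
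$$\mathcal E[q]=\lambda\dot\omega(t)-\lambda^2\eta e_\theta .$$
The terms of order $\lambda^2$ cancel in $d:=\mathcal E[q]+K_d\dot q+K_pq$. Thus $d$ is $4\pi$-periodic with $|d|\le C\lambda$, while $|q(t)|\ge c\lambda^2$ for large $\lambda$.

Take $\lambda=\delta/C$. Letting $t\to\infty$ in (1) gives $\iota(\delta)\ge c\delta^2$, and Lemma 1 supplies the upper bound. ∎

**Remark 2.** The controller enters only in the last step. Consider any linear time invariant controller that is driven by $(q,\dot q)$, has stable internal dynamics, and has invertible static stiffness $K_0$. Its periodic response to $q_0+Q(\lambda t)$ is $-K_0q_0+O(\lambda)$. Choosing $q_0$ with $K_0$ in place of $K_p$ gives the same quadratic lower bound. Velocity filters and stable lead or lag compensators therefore do not restore a linear gain.

## VII. Conclusions

For fully actuated revolute robots without joint limits, the bound $\delta+\delta^2$ of the standard Lyapunov argument is never sharp with two joints. With three or more joints it is sharp on open sets of robots, and tuning the PD gains changes only the constants. Feedback linearization gives a linear bound on the same robots, so the two control laws compared in [1] differ in the growth rate of their gains. We have not classified all robots with three or more joints. The quadratic response from rest has been proved only for the wrist of Example 1.

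## Appendix: Traps for Planar Arms

**Lemma 5.** *Under (5), the arm (4) has a trap for all sufficiently small $\alpha\ne0$.*

When the first two links stop turning, the spinning last link holds the elbow by vibration. The potential $Y$ below is Kapitza's effective potential for this vibration [14, §30].

*Proof.* Scale the masses so that $J=1$. Let $A,B,m$ be the coefficients of Section III for the matrix $N$. Then $A=a_1+a_2+2a_{12}\cos\theta$. Put
$$Y(\theta)=\tfrac14\operatorname{tr}(PN^{-1}P^T)=\frac{a_2l_1^2+a_1l_2^2-2a_{12}l_1l_2\cos^2\theta}{4(a_1a_2-a_{12}^2\cos^2\theta)} .$$
By (5), $Y$ is strictly monotone in $\cos^2\theta$. If it is decreasing, take $(\theta_*,\theta^\circ)=(0,\pi/2)$. Otherwise take $(\pi/2,\pi)$. In both cases
$$1/A(\theta_*)<1/A(\theta^\circ),\qquad Y(\theta_*)<Y(\theta^\circ).\tag{18}$$

Suppose that, along a sequence of nonzero $\alpha\to0$, there are unit speed minimal lines $w$ with $w(0)\in\partial S$. We omit the index and pass to subsequences as needed.

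**First limit.** After translation, the lines converge locally uniformly to a unit speed minimal line for $\alpha=0$, because the distance functions of $S$ converge. For $\alpha=0$, both $q_1$ and $\psi$ are cyclic. The limit meets $\partial S$, so Lemma 3 and (18) force the momentum of $q_1$ to vanish.

On the limit, $m\dot\theta^2=1-\dot\psi^2$ is then constant and integrable, hence zero. Thus $\xi$ is constant and $\dot\psi=\pm1$. Reversing time if necessary, we take $\dot\psi=1$.

Rigid rotation about the base preserves $S$ and the metric. So each line has a constant total angular momentum, which we write as $1+\gamma$. By weak convergence of the velocities, $\gamma\to0$. Put $\rho=|\alpha|+|\gamma|$ and
$$\ell=\tfrac12|\dot w|_D^2+\tfrac12-\gamma\dot q_1-\dot\psi
=\tfrac12|\dot\xi|_N^2+\tfrac12(\dot\psi-1)^2+\alpha\dot\psi\,\mathbf n^TP\dot\xi-\gamma\dot q_1 .$$

**Comparison curves.** Each segment of $w$ minimizes $\int\ell$ among curves in $S$ *of any duration* that have the same initial point and end at *any rigid rotation* of its final point.

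To see this, remove the offsets in angle and time along a following segment of length $T$, by a uniform rotation and a uniform change of speed. Both have size $O(1/T)$. Their first order effects on $\int\ell$ vanish, because the angular momentum is $1+\gamma$ and the speed is $1$. The cost is thus $O(1/T)$. For curves with equal endpoints and duration, $\int\ell$ differs from the kinetic action by a constant. Letting $T\to\infty$ proves the assertion.

**An energy estimate.** Let $\Theta(T)$ be the increment of $\psi-q_1$ over $[-T,T]$, and suppose that $T\le\Theta(T)\le3T$. Compare with the curve of duration $\Theta(T)$ on which $q_1$ is constant, $\dot\psi=1$ and $\theta$ is affine. Its action is at most $C/T+C|\alpha|$. Along $w$, $\dot\psi$ is bounded, so
$$\ell\ge c\big(|\dot\xi|^2+(\dot\psi-1)^2\big)-C\rho^2 .$$
This comparison, followed by the Cauchy–Schwarz inequality, gives
$$\int_{-T}^T\big(|\dot\xi|^2+(\dot\psi-1)^2\big)\le C\Big(\frac1T+\rho^2T\Big),\qquad|\Theta(T)-2T|\le C(1+\rho T).\tag{19}$$
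For a large fixed $T_0$ and small $\rho$, the last bound is at most $T/2$ whenever $T\ge T_0$. The first limit gives $\Theta(T_0)\to2T_0$. By continuity in $T$, (19) therefore holds for all $T\ge T_0$, far enough along the sequence.

**Second limit.** Introduce the slow time $s=\rho t$, with derivatives denoted by primes. By (19), $\xi$ converges locally uniformly, and weakly in $H^1_{\rm loc}(ds)$, to a curve $\bar\xi=(\bar q_1,\bar\theta)$. Also $\dot\psi\to1$ in $L^2_{\rm loc}(ds)$. Let $(\alpha,\gamma)/\rho\to(\bar\alpha,\bar\gamma)\ne(0,0)$.

For a continuous periodic function $g$ of mean zero, $\dot\psi\,g(\psi)$ is $\rho$ times the $s$-derivative of a bounded function. It follows that $\dot\psi\,\mathbf n\rightharpoonup0$ and $\dot\psi^2\mathbf n\mathbf n^T\rightharpoonup\frac12\mathrm{Id}$. Completing the square gives
$$\frac{\ell}{\rho^2}\ge\frac12\Big|\xi'+\frac\alpha\rho\dot\psi N^{-1}P^T\mathbf n\Big|_N^2-\frac{\alpha^2}{2\rho^2}\dot\psi^2\,\mathbf n^TPN^{-1}P^T\mathbf n-\frac\gamma\rho q_1',\tag{20}$$
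with equality when $\dot\psi=1$. On every interval $[-T,T]$ of slow time, weak lower semicontinuity yields
$$\liminf\int\rho^{-2}\ell\,ds\ge\int\bar\ell(\bar\xi)\,ds,\qquad\bar\ell=\tfrac12|\xi'|_N^2-\bar\alpha^2Y(\theta)-\bar\gamma q_1'.\tag{21}$$

Conversely, let $\tilde\xi(s)$ be a smooth curve on a compact interval, lying in the open slab. For small $\alpha$, the curve
$$\xi=\tilde\xi-\alpha(N^{-1}P^T)(\tilde\xi)\,(\cos\psi,\sin\psi)^T,\qquad\dot\psi=1,$$
lies in $S$. By (20), its rescaled action tends to $\int\bar\ell(\tilde\xi)$.

Now take any $H^1$ curve in the slab on $[-T,T]$ with the same initial point and the same final $\theta$ as $\bar\xi$. Approximate it in $H^1$ by smooth curves in the open slab, reparametrized on $[-T+\epsilon,T-\epsilon]$, with endpoints within $\epsilon$ of the given ones. Apply the preceding construction. Connect its ends to the initial point and final $\theta$ of the corresponding segment of $w$, by pieces with $\dot\psi=1$ and bounded $\xi'$. These pieces cost $O(\epsilon)$ in rescaled action. By (19), changing the slow duration of the last piece by $O(\rho)$ matches the increment of $\psi-q_1$ exactly.

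The result is an admissible comparison curve. Pass to the limit using (21), and then let $\epsilon\to0$. We find that $\bar\xi$ minimizes $\int\bar\ell$ with its final $q_1$ free.

Completing the square in $q_1'$ as in (13) shows that $\bar\theta$ is a minimizer as in Lemma 3(a), with
$$U=\frac{\bar\gamma^2}{2A}+\bar\alpha^2Y .$$
By (18) and periodicity, $U<\max U$ at both ends of the range. But $\bar\theta(0)$ is one of these ends, which contradicts Lemma 3(a). ∎
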